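# A Short Count of False Inflection Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel estimate from noisy data may have more inflection points than the unknown function. We give a short, self-contained proof of Riedel's formula for the expected excess. The errors are independent and Gaussian, the true inflection points are simple, and the halfwidth tends to zero no faster than the critical rate. The squared quadrature weights are assumed to have a local density, as they do for regularly spaced measurements. An example shows that the discrepancy bound in the original statement cannot replace this spacing condition.

## §1. Introduction

The idea behind this note is that the mean number of times a rising curve crosses a level is its total vertical travel divided by its net rise. Let $Z$ be a kernel estimate of $f^{(\ell)}$ from $n$ noisy measurements of $f$. The $\ell$-inflection points of $f$ are the sign changes of $f^{(\ell)}$, and they are estimated by the sign changes of $Z$. Each true inflection point should therefore produce $\mathbf E|Z'|/|\mathbf EZ'|$ estimated ones.

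For Gaussian errors and halfwidths of order $n^{-1/(2\ell+3)}$, this is the formula in Theorem 5 of Riedel [9]. We take it as the main theorem of that paper, since the model selection procedure there is built on it. It is the regression analog of results of Mammen, Marron and Fisher [7,8]. The argument sketched in [9] quotes the Cramér–Leadbetter integral and evaluates it by steepest descent. A fuller version is in [10].

Our proof, in §§2–4, quotes no crossing theorem and needs no rate for the bias. We divide $Z$ by its standard deviation, which makes the sum and the difference of any two values independent. We then rescale about the zeros of $\mathbf EZ$, and the only integral left is that of a probability density.

The printed statement in [9] needs two repairs. Its constant is misprinted, and we use the corrected constant of [10]. Also, its assumption of nearly regular spacing must control the squared spacings, which a discrepancy bound does not do. We use condition (3.3) below. In §5 we show that the formula is false under the discrepancy bound alone. We also show that, away from the endpoints, (3.3) is forced by the variance limit on which the earlier proof relies.

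## §2. Sign changes of a Gaussian process

The number of sign changes of a continuous function $Y$ on an interval $J$ is the supremum of the $k$ for which there are $p_0<\dots<p_k$ in $J$ with $Y(p_{i-1})Y(p_i)<0$ for all $i$. We write $\xi$ for a standard normal variable, and $\phi$ and $\Phi$ for its density and distribution function.

**Theorem 1.** [Rice's formula] *Let $Y(t)=\mu(t)+\sum_{i=1}^n e_i(t)\xi_i$ on a compact interval $J$, where the $\xi_i$ are independent standard normal variables, $\mu$ and the $e_i$ are $C^1$, and $\sum_i e_i^2\equiv1$. The number $N$ of sign changes of $Y$ satisfies*

$$\mathbf EN=\int_J\phi(\mu(t))\,\mathbf E|Y'(t)|\,dt. \tag{2.1}$$

**Proof:** Cut $J$ into $2^k$ cells of length $\delta$, and let $N_k$ count the cells at whose endpoints $Y$ has opposite signs. Almost surely $Y$ vanishes at no endpoint, for any $k$. Then $N_k$ is nondecreasing, and by continuity its limit is $N$.

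For the cell $[t,t+\delta]$, put

$$S=\frac{Y(t+\delta)+Y(t)}2,\qquad D=\frac{Y(t+\delta)-Y(t)}2 .$$

The cell is counted exactly when $|S|<|D|$. The two values of $Y$ have equal variances, so $S$ and $D$ are uncorrelated, hence independent. As $\delta\to0$, we have $2D/\delta\to Y'(t)$ in mean square, and the density of $S$ at $x$ is

$$\phi(x-\mu(t))+o(1)=\phi(\mu(t))+O(|x|)+o(1),$$

uniformly in $t$ and $x$. Integrating over $|x|<|D|$ gives

$$\mathbf P(|S|<|D|)=2\mathbf E|D|\,[\phi(\mu(t))+o(1)]+O(\mathbf ED^2)=\delta\,\phi(\mu(t))\,\mathbf E|Y'(t)|+o(\delta).$$

Sum over the cells and apply monotone convergence to $N_k$. ∎

Formula (2.1) is the unit variance case of the formula of Leadbetter and Cryer [6]. The devices in its proof are classical: see [2,5] for counting on dyadic grids and [3] for normalizing to unit variance.

## §3. Moments of the kernel estimate

Let $\ell\ge0$ and $f\in C^{\ell+1}[a,b]$. We observe $y_i=f(t_i)+\epsilon_i$ at points $a\le t_1\le\dots\le t_n\le b$, which may depend on $n$. The errors are independent $N(0,\sigma^2)$ with $\sigma>0$. The midpoints between neighboring $t_i$ cut $[a,b]$ into $n$ cells. We denote their lengths by $w_i$, so that $w_i=(t_{i+1}-t_{i-1})/2$ for $1<i<n$.

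The kernel $\kappa\in C^2[-1,1]$ is extended by zero and satisfies

$$\kappa(\pm1)=\kappa'(\pm1)=0,\qquad \int u^j\kappa(u)\,du=\ell!\,\delta_{j,\ell}\quad(0\le j\le\ell).$$

The estimate of $f^{(\ell)}$ with halfwidth $h=h_n$ is

$$Z(t)=\frac{(-1)^\ell}{h^{\ell+1}}\sum_i w_i\,y_i\,\kappa\Big(\frac{t-t_i}h\Big),\qquad t\in J_n=[a+h,b-h]. \tag{3.1}$$

This is (4.1) of [9] times a normalizing constant, which does not affect sign changes. As in [10], we work on $J_n$ so that the kernel window stays inside $[a,b]$. We assume

$$h\to0,\qquad \liminf_n\, nh^{2\ell+3}>0. \tag{3.2}$$

Our spacing condition is that, for some continuous $v>0$ on $[a,b]$,

$$n\sum_{t_i\in I}w_i^2=\int_I v(t)\,dt+o(h), \tag{3.3}$$

uniformly over intervals $I\subset[a,b]$ of length at most $2h$, single points included.

Regularly spaced points satisfy (3.3). Suppose their limiting distribution $F$ has a continuous positive density, that $nw_iF'(t_i)\to1$ uniformly for $1<i<n$, and that $w_1,w_n=O(1/n)$. This holds, for instance, when $F(t_i)=i/n$. Since $\sum_{t_i\in I}w_i=|I|+O(1/n)$ and $1/n=o(h)$, we obtain (3.3) with $v=1/F'$.

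Let $\|\cdot\|$ be the $L_2$ norm, and put

$$m=\mathbf EZ,\qquad s^2=\mathbf{Var}\,Z,\qquad \tau=(nh^{2\ell+1})^{-1/2},$$

$$\alpha=\sigma\|\kappa\|\sqrt v,\qquad \beta=\sigma\|\kappa'\|\sqrt v .$$

By (3.2), $\tau/h$ is bounded and $\tau\to0$.

**Theorem 2.** *Under (3.2) and (3.3), uniformly on $J_n$,*

$$m\to f^{(\ell)},\qquad m'\to f^{(\ell+1)},\qquad \frac s\tau\to\alpha,\qquad \frac{h^2}{\tau^2}\mathbf{Var}\,Z'\to\beta^2,\qquad s'\to0 .$$

**Proof:** Taking $I=\{t_i\}$ in (3.3) gives $\max w_i^2=o(h/n)$, so $\max w_i=o(h^{\ell+2})$ by (3.2). A Riemann sum $\sum w_iG(t_i)$ differs from $\int G$ by at most $\max w_i$ times the total variation of $G$. For $G(x)=f(x)\kappa^{(r)}((t-x)/h)$ with $r=0,1$, this variation is bounded uniformly in $t$ and $n$. Hence, integrating by parts when $r=1$,

$$m^{(r)}(t)=(-h)^{-\ell}\int f^{(r)}(t-hu)\,\kappa(u)\,du+o(1)=f^{(\ell+r)}(t)+o(1).$$

The last step uses Taylor's formula of order $\ell$ for $f^{(r)}$ and the moments of $\kappa$.

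Next, (3.3) gives

$$\frac nh\sum_i w_i^2\,q\Big(\frac{t-t_i}h\Big)\to v(t)\int q$$

uniformly on $J_n$ for every step function $q$ on $[-1,1]$. Bounding above and below by step functions extends this to continuous $q$. Thus for $p,r\in\{0,1\}$,

$$\mathbf{Cov}(Z^{(p)},Z^{(r)})=\frac{\sigma^2\tau^2}{h^{p+r}}\Big[v(t)\int\kappa^{(p)}\kappa^{(r)}+o(1)\Big].$$

This gives both variances. Since $\int\kappa\kappa'=0$, it also gives $s'=\mathbf{Cov}(Z,Z')/s=o(\tau/h)=o(1)$. ∎

Limits of this kind are standard for kernel smoothers [4,10]. Here the one condition (3.3) controls the means as well as the variances.

## §4. Number of false inflection points

Let $H(z)=\phi(z)/z+\Phi(z)-1$, with $H(\infty)=0$. Since $|x|=x+2(-x)_+$ and $\xi$ is symmetric,

$$\mathbf E|1+\xi/z|=1+\frac2z\,\mathbf E(\xi-z)_+=1+2H(z). \tag{4.1}$$

**Theorem 3.** (Theorem 5 of [9], corrected) *In the setting of §3, assume (3.2) and (3.3). Let the zeros of $f^{(\ell)}$ in $[a,b]$ be $x_1,\dots,x_K$, all interior and with $f^{(\ell+1)}(x_j)\ne0$. The number $\hat K$ of sign changes of $Z$ on $J_n$ satisfies*

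$$\mathbf E\hat K-K=2\sum_{j=1}^K H\left(\sqrt{\frac{nh^{2\ell+3}\,|f^{(\ell+1)}(x_j)|^2}{\sigma^2\|\kappa'\|^2\,v(x_j)}}\right)+o(1). \tag{4.2}$$

*For regularly spaced points, $v=1/F'$.*

**Proof:** By passing to subsequences we may assume that $\tau/h\to\lambda\in[0,\infty)$. Put $b_j=f^{(\ell+1)}(x_j)$. The $j$th argument of $H$ in (4.2) then tends to $z_j=|b_j|/(\lambda\beta(x_j))\in(0,\infty]$. Below, $n$ is large, and $c,C$ are positive constants independent of $n$.

The process $Y=Z/s$ has the signs of $Z$, unit variance and mean $\mu=m/s$. Also $sY'=Z'-s'Y$. By Theorem 1,

$$\mathbf E\hat K=\int_{J_n}\frac{\phi(\mu)}s\,\mathbf E|Z'-s'Y|\,dt. \tag{4.3}$$

By Theorem 2 and the bound $\mathbf E|Y|\le1+|\mu|$, the integrand is at most

$$\frac C\tau(1+|\mu|)\phi(\mu)\le\frac C\tau\exp(-c\,m^2/\tau^2). \tag{4.4}$$

Fix disjoint closed intervals $U_j\subset(a,b)$, centered at the $x_j$, on which $f^{(\ell+1)}$ does not vanish. Outside their union $|m|\ge c$, so by (4.4) that region contributes $o(1)$.

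On $U_j$ we have $|m'|\ge c$, and $m$ has a single zero $x_{jn}$, which tends to $x_j$. Substitute $t=x_{jn}+\tau u$ in (4.3). The range of $u$ expands to the whole line, and by (4.4) the new integrand is at most $Ce^{-cu^2}$. For fixed $u$, Theorem 2 and the mean value theorem give

$$\frac s\tau\to\alpha(x_j),\qquad \mu\to\frac{b_ju}{\alpha(x_j)},\qquad \mathbf E|Z'-s'Y|\to\mathbf E|b_j+\lambda\beta(x_j)\xi| .$$

By dominated convergence, the contribution of $U_j$ tends to

$$\mathbf E|b_j+\lambda\beta(x_j)\xi|\int_{-\infty}^\infty\phi\Big(\frac{b_ju}{\alpha(x_j)}\Big)\frac{du}{\alpha(x_j)}=\frac{\mathbf E|b_j+\lambda\beta(x_j)\xi|}{|b_j|}.$$

By (4.1) this equals $1+2H(z_j)$. Summing over $j$ proves (4.2). ∎

With $v=1/F'$, the constant in (4.2) is that of equation (9) in [10], where our kernel is written as $\kappa^{(\ell)}$. In [9] the kernel norm is printed without its square, and $F'(x_j)$ is on the wrong side of the fraction.

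The plan of localizing a crossing integral is due to [8] and is followed in [9,10]. The proof in [10] quotes the general crossing integral and rewrites it in terms of the extrema of $m/s$. It then proves a separate tail theorem and applies Laplace's method at $x_j$. That last step needs a bias of order $o(h)$, and with it one more vanishing moment of the kernel.

Centering at $x_{jn}$ removes the bias expansion, and the single bound (4.4) handles both the tails and the passage to the limit. As a result, Theorem 3 needs neither the condition $\int u^{\ell+1}\kappa=0$ nor the upper bound on $nh^{2\ell+3}$ assumed in [9]. Our error term is additive. We do not treat the relative error for heavy smoothing, which is also considered in [10].

## §5. Measurement spacing and pilot estimators

The proof of Theorem 3 is complete. We now compare (3.3) with the hypothesis $d_n<n^{-1/2}$ of [9], where $d_n=\sup|F_n-F|$ and $F_n$ is the empirical distribution of the $t_i$.

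That hypothesis alone does not determine $\mathbf E\hat K$. On $[0,1]$, with $n$ divisible by three, take the points

$$\frac{3k+1}n,\qquad\frac{3k+3/2}n,\qquad\frac{3k+2}n,\qquad 0\le k<n/3 .$$

Then $F(t)=t$ and $d_n=1/n$, just as for $t_i=i/n$. The numbers $nw_i$ repeat the pattern $5/4,\,1/2,\,5/4$, so (3.3) holds with $v=9/8$, whereas equal spacing gives $v=1$. Take $h=n^{-1/(2\ell+3)}$ and $K\ge1$. Since $H'(z)=-\phi(z)/z^2<0$, Theorem 3 gives different limits for the two designs. No formula that involves the design only through $F$ can hold for both. The underlying inflation of the variance is familiar from random designs [1].

The argument in [9] passes through a limit for the variance of $Z$. That limit, with its constant corrected, already implies our condition away from the endpoints.

**Theorem 4.** *Assume (3.2) and $d_n<n^{-1/2}$, and let $v=1/F'$ be continuous and positive. If $s^2/\tau^2\to\sigma^2\|\kappa\|^2v$ uniformly on $J_n$, then (3.3) holds for the intervals $I\subset[a+2h,b-2h]$.*

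**Proof:** We have $d_n=o(h)$ and $\max w_i=O(d_n)$. Expand the square in

$$\frac1{nh}\sum_i\big(nw_i-v(t)\big)^2\,\kappa^2\Big(\frac{t-t_i}h\Big).$$

The first term tends to $v(t)\|\kappa\|^2$ by hypothesis. The cross term is a Riemann sum and tends to $-2v(t)\|\kappa\|^2$. The last term is an integral against $F_n$ and tends to $v(t)\|\kappa\|^2$. So the whole expression tends to zero uniformly on $J_n$.

Since $|\kappa|$ is bounded away from zero on some interval, boundedly many choices of $t$ give $\sum_{t_i\in I}(nw_i-v(t_i))^2=o(nh)$. The interval $I$ contains $O(nh)$ points, so the Cauchy–Schwarz inequality yields

$$n\sum_{t_i\in I}w_i^2=\frac1n\sum_{t_i\in I}v(t_i)^2+o(h)=\int_Iv+o(h).\qquad∎$$

Finally, because Theorem 3 allows halfwidths above the critical order, it applies directly to a strongly smoothed pilot estimate.

**Corollary.** *Under the hypotheses of Theorem 3, if $nh^{2\ell+3}\to\infty$, then $\mathbf P(\hat K=K)\to1$.*

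**Proof:** Fix a point in each of the $K+1$ open intervals into which the $x_j$ divide $(a,b)$. At these points $f^{(\ell)}$ alternates in sign and $Z\to f^{(\ell)}$ in probability. Hence $\mathbf P(\hat K<K)\to0$, and by (4.2),

$$\mathbf P(\hat K\ne K)\le\mathbf E|\hat K-K|\le\mathbf E\hat K-K+2K\,\mathbf P(\hat K<K)\to0.\qquad∎$$

Quantitative bounds for such pilot estimates, and their use in a constrained second stage, are given in [9–11].
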